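\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\row}{\operatorname{row}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Survey propagation converges on a random K-satisfiability instance
when the tree solution is stable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Parisi conjectured that the survey-propagation equations of a large random
K-satisfiability instance have a stable solution as long as the equations on the
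infinite random tree are stable. We prove this implication for every $K\ge3$ and every
clause density. Suppose that a solution on the random tree is linearly stable in mean
square. Start the parallel iteration on the instance from independent messages whose law
has an exponential moment and is attracted by that solution. Then with high probability
all messages converge to an exact, linearly stable solution, and two such starts give
the same solution. Conversely, if the susceptibility of the tree is unbounded, the root
of the tree never forgets the boundary condition. We verify stability for all $K\ge7$ on
an interval of densities containing the satisfiability threshold. For $3\le K\le6$ the
stability of the nontrivial solution remains a hypothesis.
\end{abstract}

\section{Introduction}

Survey propagation \cite{MPZ,BMZ} is used in two ways. As an equation for a probability
law on a random tree, it predicts the satisfiability threshold \cite{MMZ}. As a system of
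equations on one formula, solved by iteration, it is the core of an algorithm. The first
use is now rigorous. Ding, Sly and Sun \cite{DSS} proved the prediction for large $K$,
and Achlioptas and Vorobyev \cite{AV1,AV2} have proved it for all $K\ge3$, together with
the convergence of the recursion for the law.

The second use is the subject of Parisi's note \cite{P}. He unfolded an instance into an
infinite tree and made three conjectures: below a density $\alpha_U$ the equations on
this tree have one stable solution; the finite instance has an exact solution close to
it; and $\alpha_U$ is the density at which the random tree loses stability. For $K=3$ he
found $\alpha_U\approx4.36$ both on instances and on the random tree. Convergence of the
iteration on an instance is also conjectured in \cite{BMZ}.

The random tree describes the iteration on $N$ variables for only a small multiple of
$\log N$ steps. This gives approximate solutions. Later the messages depend on the whole
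formula, and the stability of the tree, which concerns \emph{independent} perturbations
and relies on cancellations, no longer applies directly. Related results on message
passing give approximate fixed points \cite{CP}, or treat finite alphabets in which
changes die out \cite{CLR}, or use monotonicity \cite{Ko}. The survey map is continuous
and not monotone, and we assume no contraction against arbitrary perturbations.

We show that stability on the random tree is nevertheless enough, for every $K\ge3$ and
however small the margin of stability. The proof is an induction on time. We remove a
small tree from the formula, use the bounds obtained at earlier times to show that the
messages entering the tree hardly change, and so recover the independence needed for the
next step. Removal arguments of this kind are familiar from the leave-one-out analysis of
iterative algorithms \cite{MWCC} and from local resampling in random regular graphs
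\cite{BHY}. The use of balls with at most one cycle follows \cite{BLM}.

Section 2 contains the equations and the three theorems. Section 3 studies the random
tree. Sections 4 and 5 study an instance at short and at long times. Section 6 checks the
stability hypothesis for $K\ge7$, and section 7 lists what remains open.

\section{The survey equations and three theorems}

\subsection{The random formula}

Fix $K\ge3$ and $\alpha>0$. The formula $\Phi$ has $N$ variables and a Poisson number of
independent clauses, with mean $\alpha N$. Each clause has $K$ distinct uniform variables
with uniform signs. ``With high probability'' (w.h.p.) refers to $N\to\infty$. Put
$\beta=K\alpha/2$ and $d=K(K-1)\alpha$.

An \emph{arrow} $e=(a\to i)$ is a clause $a$ together with one of its variables. The
arrow $f=(b\to j)$ is an \emph{input} of $e$, written $f\to e$, if $j\in a\setminus i$ and
$b\ne a$. A \emph{third variable} of this step is a variable of $a$ other than $i$ and
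$j$. A \emph{walk} of length $n$ is a sequence $e_0\to\dots\to e_n$.

\subsection{The equations}

Each arrow carries a message $u_e\in[0,\infty)$, where $1-e^{-u_e}$ is the probability
that $a$ forces $i$. For $j\in a$, let $X_{j\to a}$ be the sum of $u_{b\to j}$ over the
clauses $b\ne a$ in which $j$ has the opposite sign. Let $Y_{j\to a}$ be the sum over
those in which it has the same sign. The survey equations are $u=F(u)$, where
\begin{equation}\label{SP}
 s_{j\to a}=\frac{e^{X_{j\to a}}-1}{e^{X_{j\to a}}+e^{Y_{j\to a}}-1},\qquad
 F_{a\to i}(u)=-\log\Big(1-\prod_{j\in a\setminus i}s_{j\to a}\Big).
\end{equation}
The iteration is $u^{t+1}=F(u^t)$.

\begin{lemma}\label{elem}
Let $f\to e=(a\to i)$, and let $j'$ be a third variable.

(a) $F_e\le X_{j\to a}$ for every $j\in a\setminus i$, and
$|\partial_fF_e|\le1-e^{-X_{j'\to a}}$. The sign of $\partial_fF_e$ is determined by the
literals. All second derivatives of $F_e$ are bounded by an absolute constant.

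(b) $|\partial_fF_e|\le e^{\Sigma-u_f}$, where $\Sigma$ is the sum of the other inputs of $e$.

(c) $e^{F_e}$ is a fractional linear function of $e^{u_f}$ with nonnegative coefficients.
\end{lemma}

\begin{proof}
Put $h=-\log(1-s)=\log(e^X+e^Y-1)-Y$. Then $X-Y\le h\le X$,
$\partial_Xh=e^X/(e^X+e^Y-1)\in(0,1]$, and $\partial_Yh=-s$, where $s\le e^{X-Y}$. The
second derivatives of $h$ are bounded. Next, $F_e=-\log Z$ with
$Z=1-\prod_j(1-e^{-h_j})\ge\max_je^{-h_j}$. Every derivative of $Z$ that involves $h_j$ is
at most $e^{-h_j}\le Z$ in absolute value, and
$\partial F_e/\partial h_j=e^{-h_j}Z^{-1}\prod_{k\ne j}s_k$ is at most
$\min(s_{j'},e^{h_{j'}-h_j})$. This gives (a) and (b). Finally
$e^h=(e^X+e^Y-1)/e^Y$ and $e^{F_e}=e^{h_j}/((1-\Pi)e^{h_j}+\Pi)$ with
$\Pi=\prod_{k\ne j}s_k$, which gives (c).
\end{proof}

\subsection{The two infinite trees}

The walks ending at an arrow $e$ form the infinite tree that Parisi associates with the
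instance. If we give each arrow of its $t$-th shell the corresponding value of $u^0$, the
message at the root is $u^t_e$. Convergence of the iteration is therefore convergence on
this tree, for boundary conditions pulled back from the instance.

In the \emph{random} tree, the clause of each arrow has $K-1$ further variables. Each of
these lies in a Poisson($\beta$) number of further clauses of either sign. Let $o$ be the
root arrow and $\partial_n$ the $n$-th generation of inputs. If the messages on
$\partial_1$ are independent with law $\mu$, the law of $u_o$ is denoted $\cR\mu$. A
\emph{tree solution} is a law $\cP$ on $[0,\infty)$ with $\cR\cP=\cP$. A law $\mu$ is
\emph{admissible} for $\cP$ if it has some exponential moment and $\cR^t\mu\to\cP$ weakly.

For $f\in\partial_n$ let $A_f=\partial u_o/\partial u_f$, regarded as a function of the
messages on $\partial_n$. Give the arrows of $\partial_n$ i.i.d.\ pairs $(u_f,v_f)$ with
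$u_f\sim\cP$, and put
\begin{equation}\label{lin}
 V_n=\sum_{f\in\partial_n}A_fv_f,\qquad
 \cD(n)=\sup_{\E v^2\le1}\E V_n^2,\qquad
 \chi_n=\E\sum_{f\in\partial_n}A_f^2 .
\end{equation}
The supremum is over joint laws of $(u,v)$. The sequence $\cD(n)$ is finite and
submultiplicative, so $\lambda=-\lim n^{-1}\log\cD(n)$ exists. We call $\cP$
\emph{stable} if $\lambda>0$.

Proposition \ref{equiv} shows that stability is equivalent to Parisi's test, written in
the variables $u$: two populations near $\cP$, driven by the same random numbers, approach
each other exponentially. It is also equivalent to linear stability of the recursion for
the law together with $\chi_n\to0$. The decay of the susceptibility $\chi_n$ is the
iteration stability of \cite{MMZ}.

\subsection{Three theorems}

\begin{theorem}\label{main}
Let $K\ge3$, $\alpha>0$, and let $\cP$ be a stable tree solution. Give the arrows of
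$\Phi$ i.i.d.\ pairs $(u^0_e,\tilde u^0_e)$ whose two marginal laws are admissible for
$\cP$. Fix $\epsilon>0$ and any positive sequence $\kappa_N\to0$. Then w.h.p.\ there is
an exact solution $u^*=F(u^*)$ such that
\[
 \max\big(\|u^t-u^*\|_\infty,\ \|\tilde u^t-u^*\|_\infty\big)\le e^{-\kappa_Nt}
 \qquad\text{for all }t\ge\epsilon\log N,
\]
and the Jacobian of $F$ at $u^*$ has spectral radius at most $e^{-\kappa_N}$. The
empirical law of the coordinates of $u^*$ tends to $\cP$ in probability.
\end{theorem}

Thus the tree of the instance has a limit that is the same for the two boundary
conditions, and this limit solves the finite equations exactly. These are the first two
conjectures of \cite{P} in the whole stable region, with ``generic boundary condition''
read as above. The next theorem concerns the other side of the transition in the third
conjecture.

\begin{theorem}\label{chaos}
Let $\cP$ be a tree solution with $\sup_n\chi_n=\infty$, and let $u^0,\tilde u^0$ be
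independent, with i.i.d.\ coordinates of law $\cP$. On the random tree,
$D(t)=\E(e^{-u_o^t}-e^{-\tilde u_o^t})^2$ is bounded away from zero. Moreover there are
$c,\epsilon>0$ such that, for every sequence $t=t_N\le\epsilon\log N$, w.h.p.\
$\sum_e(e^{-u^t_e}-e^{-\tilde u^t_e})^2\ge cN$ on the instance. In particular the
conclusion of Theorem \ref{main} fails.
\end{theorem}

\begin{theorem}\label{seven}
Let $K\ge7$ and $2^K\log2-2\le\alpha\le2^K\log2$. The nontrivial tree solution obtained by
starting from $s\equiv1/2$, that is from $u\equiv-\log(1-2^{1-K})$, is stable. Hence
Theorem \ref{main} applies to this start with no further hypothesis.
\end{theorem}

This interval contains the satisfiability threshold \cite{AV1,AV2}.

\section{The random tree}

\subsection{Tails and the dependence on one input}

\begin{lemma}\label{tails}
A tree solution $\cP$ has all exponential moments. If $\mu$ is admissible, then
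$\sup_t\int e^{au}\,d\cR^t\mu<\infty$ for some $a>0$. Hence $\cR^t\mu\to\cP$ in the
Wasserstein distance $\mathcal W_2$.
\end{lemma}

\begin{proof}
An updated message is at most $\min(X,X')$, where $X,X'$ are independent Poisson sums of
old messages. Put $M=\E e^{a(u\wedge z)}$. Its value after one update satisfies
\[
 M^+\le e^{az_0}+\Prob(X'>z_0)\,e^{\beta(M-1)} .
\]
By tightness choose $z_0$ with $\Prob(X'>z_0)e^{2\beta}\le1/2$ along the orbit. If
$e^{az_0}\le2$, then $M\le3$ implies $M^+\le5/2$. This proves the claim for $\mu$ when $a$
is small. For $\cP$ we have $M^+=M$, and $M$ is continuous in $z$ and equals $1$ at $z=0$.
So $M\le5/2$ for all $z$. The inequality $\E e^{2au}\le(\E e^{aX})^2$ then doubles $a$ as
often as we wish.
\end{proof}

Let $A_f(x)$ be $A_f$ with $u_f$ set to $x$, and let $\bar A_f=\sup_x|A_f(x)|\le1$. With
messages of law $\cP$ put $\bar\chi_n=\E\sum_{\partial_n}\bar A_f^2$ and
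$\chi^0_n=\E\sum_{\partial_n}A_f(0)^2$.

\begin{lemma}\label{env}
$\chi_{n+1}\le\bar\chi_{n+1}\le C\chi_n^0\le C'\chi_n\le C'\cD(n)$, with constants
independent of $n$.
\end{lemma}

\begin{proof}
By Lemma \ref{elem}(c), as a function of $x=u_f$,
\begin{equation}\label{mob}
 e^{u_o}=\frac{a_1e^x+a_2}{a_3e^x+a_4},\qquad
 A_f(x)=\frac{(a_1a_4-a_2a_3)e^x}{(a_1e^x+a_2)(a_3e^x+a_4)},\qquad a_i\ge0 .
\end{equation}
Thus $|A_f(x)|\le e^x|A_f(0)|$. Let $f\in\partial_{n+1}$ be an input of $g\in\partial_n$,
and let $X$ be the field at a third variable of this step. Then $u_g\le X$ whatever $u_f$
is, so $\bar A_f\le e^X|A_g(0)|$. The factor $A_g(0)$ does not depend on the subtree of
$g$, and $\E e^{2X}<\infty$. This gives the second inequality. The third holds because
$\cP(\{0\})\ge e^{-\beta}$. For the last, take independent signs for $v$.
\end{proof}

\subsection{Consequences of stability}

Let $\cP$ be stable. Fix $n_0$ with $\cD(n_0)\le10^{-2}$ and $\bar\chi_{n_0}\le10^{-2}$. A
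family of random variables $U_n$ \emph{fades} if $\E|U_n|^q\le C_qe^{-\lambda_qn}$ for
every integer $q\ge1$, where $\lambda_q>0$ and $\lambda_q\to\infty$. By Markov's
inequality, for all $\iota,\epsilon'>0$ there is then $c=c(\epsilon')>0$ such that, for
large $N$,
\begin{equation}\label{fade}
 \Prob(|U_n|>N^\iota)\le N^{-10}\ \ (n\ge0),\qquad
 \Prob(|U_n|>N^{-c})\le N^{-10}\ \ (n\ge\epsilon'\log N).
\end{equation}

\begin{lemma}\label{contract}
There is a $\mathcal W_2$-ball $\cB$ about $\cP$, of radius $\delta>0$, with the following
properties. Give $\partial_n$ i.i.d.\ pairs $(z_f,v_f)$, where the law of $z$ is in $\cB$
and $v$ takes values in a Hilbert space. Put $V_n=\sum A_f(z)v_f$. Then
$\|V_{n_0}\|_2\le\frac12\|v\|_2$ and $\cR^{n_0}\cB\subset\cB$. If $v$ has all moments,
then $V_n$ fades, with constants that depend on the law of $(z,v)$ only through bounds on
these moments.
\end{lemma}

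\begin{proof}
Couple $z$ with $u\sim\cP$ so that $y=z-u$ has $\|y\|_2\le\delta$. Let $A_f^\circ$ be the
derivative at $u$ with only $u_f$ replaced by $z_f$. Write
\[
 V_{n_0}=\sum A_f(u)v_f+\sum(A_f^\circ-A_f(u))v_f+\sum(A_f(z)-A_f^\circ)v_f .
\]
The first sum has norm at most $\|v\|_2/10$, by (\ref{lin}) applied to each coordinate.
In the square of the second sum the diagonal terms contribute at most
$4\bar\chi_{n_0}\|v\|_2^2$. The other terms contribute at most
$C(\E|y||v|)^2\le C\delta^2\|v\|_2^2$, because second derivatives are bounded. The third
sum is at most $C\sum_{f\ne f'}|y_{f'}||v_f|$ and has norm at most $C\delta\|v\|_2$. The
total is at most $\frac12\|v\|_2$ for small $\delta$. Apply this to the pairs
$(u+\theta y,y)$ and integrate over $\theta\in[0,1]$ to obtain the invariance of $\cB$.

Let $m_q=\sup_{\cB}\E\sum_{\partial_{n_0}}\bar A_f^q$. Decreasing $\delta$, we have
$m_q\le1/4$ for $q\ge2$. Lemma \ref{elem}(a) gives $\bar A_f\le1-e^{-X}$, where $\E X$ is
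bounded on $\cB$, so $m_q\to0$. Put $M_q(k)=\E|V_{kn_0}|^q$ and expand the $q$-th power of
$\sum\bar A_f|v_f|$. Since $\bar A_f$ does not depend on the data at $f$, and moments are
log-convex,
\begin{equation}\label{rec}
 M_q(k+1)\le m_qM_q(k)+C_qM_{q-1}(k)M_1(k),\qquad q\ge2 .
\end{equation}
Also $M_1(k)\le2^{-k}\|v\|_2$. By induction $M_q(k)\le C_q'\theta_q^k$, where
$\theta_1=1/2$ and $\theta_q=\max(2m_q,\theta_{q-1}/2)$. These numbers are at most $1/2$
and tend to zero. Fewer than $n_0$ further generations cost only a constant factor.
\end{proof}

\begin{lemma}\label{runs}
On the random tree, with initial data as in Theorem \ref{main}, the variables
$u_o^{t+1}-u_o^t$ and $\tilde u_o^t-u_o^t$ fade in $t$.
\end{lemma}

\begin{proof}
After a bounded time all laws are within $\delta/2$ of $\cP$. Each difference is then
the effect of changing i.i.d.\ boundary values from $z$ to $z'$, both with such laws. Give
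each boundary arrow an independent uniform $\xi\in[0,1]$. Put $z_k=z'$ if $\xi\le k/m$,
and $z_k=z$ otherwise. By convexity of $\mathcal W_2^2$ the law of $z_k$ is within
$\delta/2$ of $\cP$. Moreover $\|z_{k+1}-z_k\|_2=\|z'-z\|_2/\sqrt m\le\delta/2$ for a
large constant $m$. The segments from $z_k$ to $z_{k+1}$ therefore stay in $\cB$.
Integrate Lemma \ref{contract} along them.
\end{proof}

Put $\phi_k(u)=k^{-1/2}\frac d{du}(1-e^{-u})^k$ and $b_k(n)=\E\phi_k(u_o)V_n$, with $V_n$
as in (\ref{lin}). This is the linear response of the $k$-th moment of $1-e^{-u_o}$.

\begin{proposition}\label{equiv}
For a tree solution $\cP$ the following are equivalent.

(i) $\cP$ is stable.

(ii) There are $C,c>0$ such that
$\E|u_o^t-\tilde u_o^t|^2\le Ce^{-ct}\,\E|u^0-\tilde u^0|^2$ for all i.i.d.\ initial pairs
whose marginals lie in some fixed $\mathcal W_2$-neighbourhood of $\cP$.

(iii) $\chi_n\to0$, and for each $k$, $b_k(n)\to0$ uniformly over $\E v^2\le1$.
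\end{proposition}

\begin{proof}
The path in the proof of Lemma \ref{runs} shows that (i) implies (ii). For the converse
take $\tilde u^0=u^0+\theta v$ with $v\ge0$ and let $\theta\to0$; then split a general $v$
into its positive and negative parts. Clearly (i) implies (iii).

Assume (iii) and choose $m$ with $\bar\chi_m\le1/4$. Then
$\E V_m^2\le\frac14\E v^2+\langle\bar v,Q\bar v\rangle$, where $\bar v=\E[v\mid u]$ and
$Q$ is the bounded kernel on $L^2(\cP)$ formed by the off-diagonal terms. The $\phi_k$
span a dense subspace, since a signed measure on $[0,1]$ is determined by its moments. So
$Q$ is within $1/4$, in operator norm, of a finite combination of the kernels
$\phi_k\otimes\phi_{k'}$. Taking $V_n$ in the place of $v$ gives
$\cD(n+m)\le\frac12\cD(n)+o(1)$. Hence $\cD(n)\to0$, and $\lambda>0$ by
submultiplicativity.
\end{proof}

\subsection{The unstable case: proof of Theorem \ref{chaos}}

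In the language of \cite{AB}, we show that an endogenous solution has bounded
susceptibility. Let $\cF_t$ be generated by the first $t$ generations of the tree. For
the stationary process of messages, $D(t)=2\E\Var(e^{-u_o}\mid\cF_t)$, so $D$ is
nonincreasing.

Fix $n$ and $f\in\partial_n$. The function $e^{-u_f}\mapsto e^{-u_o}$ is monotone, in a
direction determined by $\cF_n$. By (\ref{mob}) its absolute slope is smallest at $u_f=0$,
where it equals $r_f=e^{-u_o}|A_f|$ evaluated at $u_f=0$. Given $\cF_{t+n}$ the messages
on $\partial_n$ are independent. The variance of a function of independent variables is at
least the sum of the variances of its conditional expectations given each one. Since $r_f$
does not depend on the subtree of $f$, we obtain
\[
 D(t+n)\ge D(t)\,\E\sum_{f\in\partial_n}\E[r_f\mid\cF_{t+n}]^2 .
\]
The hypothesis excludes $\cP=\delta_0$, so $D(0)>0$, and the inequality gives $D(t)>0$
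for all $t$.

Suppose that $D(t)\to0$. Then the messages are functions of the tree, and letting
$t\to\infty$ gives $\E\sum_{\partial_n}r_f^2\le1$ for every $n$. Apply Lemma
\ref{elem}(b) to the step into the root and use Lemma \ref{tails}. This gives
$\chi^0_{n+1}\le C\,\E\sum_{\partial_n}r_f^2\le C$. By Lemma \ref{env}, $\chi_n$ is
bounded, a contradiction.

For small $\epsilon$, the neighbourhoods of depth $\epsilon\log N$ of two uniform arrows
of $\Phi$ can be coupled w.h.p.\ with two independent random trees. The statement about
the instance follows from Chebyshev's inequality. \qed

\section{A given instance at short times}

In this section and the next we assume the hypotheses of Theorem \ref{main}. A \emph{run}
is one of the three sequences $x^t=u^t$, $x^t=u^{t+1}$, $x^t=\tilde u^t$. Put
$\kappa=\max(2\kappa_N,1/\log N)$ and $T=\lceil\log^7N\rceil$.

\subsection{Geometry}

Give the edges of the factor graph length $1/2$. Put $d_1=d+2$ and
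$\ell=\lfloor\epsilon_0\log N\rfloor$, where $\epsilon_0\le\epsilon/2$ is so small that
$d_1^{100\ell}\le N^{1/20}$. For every small $\iota>0$ the following holds w.h.p.
\begin{quote}
(G) Every ball of radius $r\le100\ell$ has at most $N^\iota d_1^r$ nodes and at most one
cycle. At most $\sqrt N$ nodes have a cycle in their ball of radius $100\ell$.
\end{quote}
Indeed, the size of a ball is dominated by a branching process and has $q$-th moment
$O(d_1^{rq})$. An exploration of $N^{1/10}$ nodes closes one cycle with probability
$O(N^{-4/5})$ and two with probability $O(N^{-8/5})$. From now on we work on (G).

The arrow $(a\to i)$ is \emph{regular} if the non-backtracking paths of length at most
$20\ell$ that begin with the step from $i$ to $a$ end at distinct nodes. It is
\emph{co-regular} if the same holds for the step from $a$ to $i$. In a ball with one
cycle, an arrow that is not regular lies on the cycle or points away from it. A
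non-backtracking path that leaves the cycle cannot return to it. Hence, for each
$n\le10\ell$:
\begin{itemize}
\item at most two walks of length $n$ join two given arrows;
\item at most two walks of length $n$ end at a given arrow and contain no regular arrow;
\item at most two walks of length $n$ start at a given arrow and contain no co-regular arrow.
\end{itemize}

We also need a comparison with the random tree. Explore $\Phi$ for some generations from
given variables. Call a variable \emph{interior} if its clauses have been revealed, and
call the new variables of the last clauses the \emph{ends}.

\begin{lemma}\label{explore}
Consider the event that the exploration gives a forest with $m\le N^{1/3}$ interior
variables. On this event, up to relabelling, the joint law of the forest, the unrevealed
formula and the literals at the ends is at most twice the following law. The forest
consists of independent random trees. The unrevealed formula is an independent Poisson
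formula on $N-m$ variables. Each last clause chooses its $K-1$ ends among these variables
uniformly and independently.
\end{lemma}

\begin{proof}
A clause with a given set of variables has intensity $K\alpha/\binom{N-1}{K-1}$, which is
no larger than its intensity in the second model. The probability that no other clause
meets the interior is $\exp(-K\alpha m+O(m^2/N))$, compared with $\exp(-K\alpha m)$. The
clauses that avoid the interior are independent of the others.
\end{proof}

When we sum over the clauses of an arrow, a path or a cycle, the remaining clauses form an
independent copy of $\Phi$ (Mecke's formula), and we apply the lemma to this copy. Initial
messages are treated as marks on the clauses.

\subsection{Every long walk is damped}

A \emph{cavity} is a connected set $S$ of clauses of radius at most $\ell$, possibly
empty. An arrow belongs to $S$ if its clause does. Let $Z_k$ be the set of arrows reached
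from an arrow of $S$ by a walk of length at most $k$.

\begin{lemma}\label{damp}
Let $n=\lfloor\epsilon'\log N\rfloor\le\ell$ and $\zeta>0$. There is a constant $H$ such
that the following holds with probability at least $1-\zeta-o(1)$. Let $S$ be a cavity,
and let $e_0\to\dots\to e_m$ be a walk with $n/2\le m\le5\ell$ and
$e_1,\dots,e_m\notin S$. Then at least $n/50$ of its steps pass through a clause $a$ with
a third variable $j$ such that

(i) $X_{j\to a}\le H$ in $u^t$ and in $\tilde u^t$, for all $t\le10\ell$;

(ii) no arrow $(b\to j)$ with $b\ne a$ lies in $Z_\ell$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be a cycle, or a simple path between two variables, with $k\le5\ell$ clauses.
At each of its clauses $a$ choose an edge $aj$ outside $\Gamma$. Call $a$ \emph{clean} if
deleting this edge detaches a tree containing $j$ from the ball of radius $50\ell$ about a
fixed node of $\Gamma$. These trees are disjoint. By (G), all clauses of a cycle are
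clean, and so are all but at most two clauses of a path.

On the random tree the runs are almost surely bounded in time, by Lemma \ref{runs}. So (i)
fails there with a probability $p_H$ that tends to zero as $H\to\infty$. The expected
numbers of cycles and paths with $k$ clauses are at most $d^k$ and $Nd^k$. By Lemma
\ref{explore}, the expected numbers of those on which (i) fails at $k/4$ or more clean
clauses are at most $2(2dp_H^{1/4})^k$ and $2N(2dp_H^{1/4})^k$. For large $H$, with the
stated probability, there is no such cycle and no such path with $k\ge n/10$.

Suppose that $S$ contains no clause of $\Gamma$. Being connected, $S$ enters at most one
of the detached trees, so (ii) fails at no more than one clean clause. A cycle has
$k\ge2$. In both cases, therefore, at least $k/4$ clauses satisfy (i) and (ii).

A walk in a ball with at most one cycle consists of a simple path, complete turns of the
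cycle, a partial turn and another simple path. One of these four parts has at least
$m/4-2$ steps, and the lemma follows.
\end{proof}

\subsection{Five scales}

Fix $\zeta>0$. Choose $p\in(1,2)$ and $\delta'>0$ so that
$\E\sum_{\partial_{n_0}}(\bar A_f+\delta')^p\le1/4$ for messages of law $\cP$. To a scale
$n=\lfloor\epsilon'\log N\rfloor$ we attach a number $\omega(n)=N^{-c}$. We take $c>0$ so
small that:
\begin{itemize}
\item the variables of Lemma \ref{runs}, and those of Lemma \ref{contract} with
$|v|\le1$, exceed $\omega(n)$ with probability at most $N^{-10}$ at all depths $\ge n/3$;
\item $(1-e^{-H-1})^{(1-p/2)n/50}\le\omega(n)$, with $H$ from Lemma \ref{damp};
\item $\omega(n)\ge d_1^{-n}$.
\end{itemize}
Choose successively five scales $\ell>k_2>k_1>L>R$, each the integer part of a positive
multiple of $\log N$, so that
\begin{equation}\label{scales}
 \omega(n)\le d_1^{-1000n'}\qquad\text{for consecutive scales }n>n' .
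\end{equation}
In particular $n\ge1000n'$. Put
\[
 \gamma=\omega(\ell)^{1/2},\qquad B=d_1^{4k_1},\qquad \eta=\omega(L)^{1/2},\qquad
 \bar u=u^L .
\]
Thus $\gamma\le d_1^{-500k_2}$, $\omega(k_2)\le B^{-250}$ and
$d_1^{-L}\le\eta\le d_1^{-500R}$.

Last, choose $\iota$ much smaller than all these exponents. We write $U\prec U'$ for
$U\le N^{C\iota}U'$, where $C$ does not depend on $\iota$. Degrees, powers of $T$ and
$e^{10\kappa\ell}$ are all $\prec1$. We assume the conclusion of Lemma \ref{damp} at all
five scales, which costs probability $5\zeta+o(1)$.

\subsection{Sums over walks}

Let $J[z,z']=\int_0^1DF(z+\theta(z'-z))\,d\theta$, so that $F(z')-F(z)=J[z,z'](z'-z)$.
Given a sequence $W$ of such matrices, $W_\pi$ is the product of their entries along the
walk $\pi$.

For a walk $\pi$ of length $n_0$, compose the $n_0$ one-variable maps obtained by freezing
all other inputs at their values in $\bar u$. Let $\bar A_\pi$ be the supremum of the
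absolute derivative of the composition, and put $w_\pi=\min(1,\bar A_\pi+\delta')$. For a
general walk let $w_\pi$ be the smallest product of such factors over families of subwalks
of length $n_0$ with no step in common. The empty product is $1$.

\begin{lemma}\label{short}
Outside a further event of probability $o(1)$ the following hold.

(a) For all runs $x,x'$ and $t\le7\ell$ we have $\|x^t\|_\infty\prec1$. If moreover
$t\ge n$ for one of the five scales $n$, then $\|x^t-x'^t\|_\infty\prec\omega(n)$.

(b) $\sum_\pi w_\pi^p\prec1$, where the sum is over walks of length at most $5\ell$ that
end, or that start, at any given arrow.

(c) The empirical law of $\bar u$ is within $o(1)$ of $\cP$ in $\mathcal W_2$. The
empirical law of the two total fields at a variable in $u^{L-1}$ is within $o(1)$ of the
corresponding law under $\cP$.
\end{lemma}

\begin{proof}
(a) For regular arrows, and with $n/3$ in place of $n$, use Lemmas \ref{tails}, \ref{runs}
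and \ref{explore} and a union bound. For another arrow, iterate
$x^t_e\le\sum_{f\to e}x_f^{t-1}$ until a regular arrow or time zero is reached. There are
$\prec1$ terms. Expand the difference in the same way with the matrices $J$, for at most
$\lceil n/2\rceil$ steps. A term that stops earlier contains a difference at a regular
arrow. Any other term has weight at most $\omega(n)$, by Lemmas \ref{elem}(a) and
\ref{damp}.

(b) On the random tree, cut the walks of length $kn_0$ that end at the root into $k$
blocks. Let $U_k$ be the sum over these walks of the product of $w^p$ over the blocks. The
frozen inputs of a block are i.i.d.\ with the law of $u^L$, which tends to $\cP$. Hence
$\E U_1\le1/2$ for large $N$. The weight of the block next to the root does not depend on
the subtree in which the walk continues. So $\E U_k\le2^{-k}$, and the moments of $U_k$
satisfy (\ref{rec}) with $m_q=1/2$. They are therefore bounded in $k$.

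The same argument applies to walks that start at an arrow, in the tree lying ahead of it.
Their expected number is again $d^{n_0}$ per block, and the frozen inputs have the same
law. A union bound gives (b) for walks ending at regular arrows and for walks starting at
co-regular ones. Split any other walk at the nearest such arrow, and bound the weight of
the remaining piece by $1$. There are $\prec1$ choices of that piece.

(c) Weak convergence follows by coupling two neighbourhoods with independent trees. The
squares are uniformly integrable: fourth moments are bounded where the neighbourhood is a
tree, and elsewhere we use (a) and (G).
\end{proof}

Let $S$ be a cavity of radius at most $R+1$. Call a matrix \emph{$S$-tame} if it is
$e^\kappa J[z,z']$ with the rows in $S$ set to zero, where $z$ and $z'$ are within $\eta$
of $\bar u$ at every arrow outside $Z_{2k_1}$. Write $\row(G)$ and $\col(G)$ for the
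largest Euclidean norms of a row and of a column of $G$.

\begin{lemma}\label{local}
Let $G$ be a product of $m\le5\ell$ matrices $W$ that are $S$-tame. Then
$\row(G),\col(G)\le B$. If $m\ge n$ for one of the scales $n$, then
$\row(G),\col(G)\le B\omega(n)$ and every walk has $|W_\pi|\prec\omega(n)$. The bounds on
$\row$ and $\col$ also hold for $(\sum_\pi W_\pi^2)^{1/2}$, summed over the walks that
end, or start, at a given arrow. If $S$ is empty, $B$ can be replaced by a factor $\prec1$.
\end{lemma}

\begin{proof}
Lemma \ref{short}(a) gives $\|F(\bar u)-\bar u\|_\infty\le\eta$. Along a block whose steps
lead to arrows outside $Z_{2k_1+1}$, the product of the entries of $J$ therefore differs by
$\prec\eta$ from a derivative of the composition that defines $\bar A_\pi$. So
$|W_\pi|\prec w_\pi$ for walks made of such steps.

Split any other walk at its first and last visits to $Z_{2k_1+1}$, a set of at most
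$d_1^{3k_1}$ arrows. Given its length and endpoints, the middle piece can be chosen in at
most two ways, and its weight is $\prec1$. Lemma \ref{short}(b) now gives
$\sum|W_\pi|^p\prec d_1^{3k_1}$, and $\prec1$ if $S$ is empty. For $m\ge n$, Lemma
\ref{damp} gives $|W_\pi|^{1-p/2}\prec\omega(n)$. The product of these bounds controls
$\sum W_\pi^2$. Finally, each entry of $G$ is a sum over at most two walks.
\end{proof}

\section{A given instance at long times}

\subsection{The induction}

For two runs $x,x'$, possibly equal, and times $L\le t_0\le t$, put
\[
 W^t=e^\kappa J[x^t,x'^t],\qquad G^{t_0,t}=W^{t-1}\cdots W^{t_0}.
\]
A \emph{signal} is one of the following solutions of $v^{t+1}=W^tv^t$, $t\ge t_0$. Either
$t_0=L$ and $v^t=e^{\kappa(t-L)}(x'^t-x^t)$, or $v_e^t$ is the row $e$ of $G^{t_0,t}$,
regarded as a vector in a Hilbert space. We prove the following statement for all
$L\le\tau\le T$.
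\begin{quote}
$I(\tau)$: if $t_0+\ell\le t\le\tau$, then $\max_e|v_e^t|\le\gamma$ for every signal
starting at $t_0$, and $\col(G^{t_0,t})\le\gamma^{3/4}$ for every pair of runs.
\end{quote}
In particular $\row(G^{t_0,t})\le\gamma$. Each step recovers exactly these bounds, with a
power of $N$ to spare, so the factors hidden in $\prec$ do not accumulate.

The statement $I(L)$ is empty. Assume $I(\tau)$. Summing the increments of $u^t$, we see
that every run stays within $\eta/2$ of $\bar u$ for $L\le t\le\tau$. Thus
$W^L,\dots,W^\tau$ are $\emptyset$-tame. Lemmas \ref{short} and \ref{local} give
$I(\tau+1)$ for $t-t_0\le5\ell$, and they bound signals and columns by $\prec1$ for
$t-t_0\le\ell$. It remains to treat $t=\tau+1$ with $t-t_0>5\ell$.

\subsection{Removing a small tree}

Let $S$ be a cavity of radius at most $R+1$. Let $\hat x$ be the run obtained from $x$ by
holding the arrows of $S$ at zero from the start. Outside $S$ it is a run on the formula
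$\Phi\setminus S$. Put $y=x-\hat x$. All derivatives of $F$ are at most $1$ in absolute
value, so for $t\le L$ the vector $y^t$ is supported in $Z_{L+1}$ and
\begin{equation}\label{early}
 \|y^t\|_1\prec|S|\,|Z_{L+1}|\le d_1^{2L}.
\end{equation}
Let $\hat W^t$ be obtained from $W^t$ by putting a hat on one or both runs and setting the
rows in $S$ to zero. Let $\hat G$ denote products of these matrices, and put
$\Delta^t=W^t-\hat W^t$.

\begin{lemma}\label{cavity}
Assume $I(\tau)$.

(a) For $L\le t\le\tau$ we have $\|y^t\|_2\le B^2$, and $|y^t_e|\le\eta/2$ outside
$Z_{2k_1}$. The part of $y^t$ outside $Z_{2k_2}$ has Euclidean norm at most
$B^2\omega(k_2)$.

(b) Consider a time interval in $[L,\tau+1]$ of length at least $\ell$. If
$\row(G)\le\gamma$ on all its subintervals of length at least $\ell$, then
$\row(\hat G)\le B^7\gamma$ on it. The same holds for $\col$, with $\gamma^{3/4}$ in place
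of $\gamma$.
\end{lemma}

\begin{proof}
We first prove (b), assuming (a) at the times of the factors involved. These factors are
then $S$-tame. Call the rows in $Z_{2k_2+1}$ \emph{near} and the others \emph{far}. There
are at most $d_1^{3k_2}$ near rows. The bound on second derivatives gives, in Frobenius
norm,
\begin{equation}\label{Delta}
 \|\Delta^t\|_F\prec B^2,\qquad \|\Delta^t_{\rm far}\|_F\prec B^2\omega(k_2).
\end{equation}
Each row and column of $\Delta$ has $\prec1$ nonzero entries, each of size $\prec1$. By
the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
 \row(M\Delta M')\prec\row(M)\,\|\Delta\|_F\row(M'),
\end{equation}
and likewise for columns.

In this paragraph a subscript denotes the number of factors. Let $Q_m=\hat G_\ell G_m$ be
the product over the last $\ell+m$ times of the interval, with hats on the last $\ell$
only. For $m<\ell$, the bounds on sums over walks in Lemma \ref{local} give
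$\row(Q_m)\prec B\gamma$. For $m\ge\ell$ use
\[
 Q_m=G_{\ell+m}-\sum_{j<\ell}\hat G_j\,\Delta\,G_{\ell+m-1-j}.
\]
Every factor $G$ here has length at least $\ell$, so $\row(Q_m)\prec B^3\gamma$. Now
\[
 \hat G_{\ell+n}=Q_n-\sum_{m<n}Q_m\,\Delta\,\hat G_{n-1-m}.
\]
By Lemma \ref{local} and induction on the length, the last factor has $\row\le B$. Hence
$\row(\hat G_{\ell+n})\prec B^6\gamma$, and so $\row(\hat G_{\ell+n})\le B^7\gamma\le1$.
For columns reverse the order of the factors.

We prove (a) by induction on $t$. It holds at $t=L$ by (\ref{early}). Take $W$ for the
pair $(x,x)$ and $\hat W$ for the pair $(x,\hat x)$. Then
$y^{t+1}=e^{-\kappa}\hat W^ty^t+x^{t+1}\one_S$. So $y^t$ is a sum of at most $T$ terms
$\hat G\xi$, where $\xi$ is supported in $Z_{L+1}$ and $\|\xi\|_1\prec d_1^{2L}$. The
factors involve only earlier times, so Lemma \ref{local} and (b) apply to them. We always
have $\col(\hat G)\le B$, which gives the first bound. Outside $Z_{2k_2}$ only products of
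length at least $k_2$ contribute. They have $\col(\hat G)\le B\omega(k_2)$, which gives the
third bound. Outside $Z_{2k_1}$ only products of length at least $k_1$ contribute, and
their entries are $\prec\omega(k_1)$. There
$|y^t_e|\prec d_1^{2L}\omega(k_1)\le d_1^{-998L}$, which gives the second bound.
\end{proof}

From now on both runs in $\hat W$ carry hats. The source of the gain below is that an
entry of a long product is much smaller than a row. If a product has length at least
$2\ell$, we cut it in the middle and use the Cauchy--Schwarz inequality. Wherever the row
and column bounds are known, this gives
\begin{equation}\label{entry}
 |G_{ef}|\le\gamma^{7/4},\qquad|\hat G_{ef}|\le B^{14}\gamma^{7/4}.
\end{equation}

Let $\hat v$ be the signal on $\Phi\setminus S$ that corresponds to $v$, extended by zero
on $S$. It satisfies $\hat v^{t+1}=\hat W^t\hat v^t$.

\begin{lemma}\label{echo}
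Assume $I(\tau)$. If $t_0+4\ell\le t\le\tau$ and $f\notin Z_{2\ell}$, then
$|v_f^t-\hat v_f^t|\le\gamma/B$.
\end{lemma}

\begin{proof}
We have
\[
 v^t-\hat v^t=\hat G^{t_0,t}(v^{t_0}-\hat v^{t_0})
 +\sum_{t_0\le t'<t}\hat G^{t'+1,t}\Delta^{t'}v^{t'} .
\]
The norms of the coordinates of $v^{t_0}-\hat v^{t_0}$ sum to at most $B$. By
(\ref{entry}) the first term is at most $B^{15}\gamma^{7/4}$.

A near row of $\Delta$ contributes at $f$ only if $\hat G^{t'+1,t}$ has length at least
$\ell$. If $t'\ge t_0+\ell$, its contribution is $\prec B^7\gamma\cdot\gamma$. Otherwise
(\ref{entry}) applies and gives $\prec B^{14}\gamma^{7/4}$. For the far rows use
(\ref{Delta}) and the Cauchy--Schwarz inequality, as in (\ref{CS}). At least one of the two
time intervals has length $\ge\ell$, so they contribute $\prec B^9\omega(k_2)\gamma$. The
total is $\prec\gamma\,(d_1^{3k_2}B^{15}\gamma^{3/4}+B^9\omega(k_2))$, and (\ref{scales})
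finishes the proof.
\end{proof}

\subsection{The bound on signals}

Let $g$ be regular. Let $S$ consist of the clauses of generations $0,\dots,R$ in its tree
of inputs. Fix a signal and a time $t_1\le T$. For $f$ in generation $R$ put
\[
 \check u_f=F_f(\hat u^{L-1}),\qquad
 \check v_f=\big(e^\kappa J[\hat x^{t_1},\hat x'^{t_1}]\,\hat v^{t_1}\big)_f .
\]
These are functions of $\Phi\setminus S$ and of the $K-1$ literals at the ends of $f$. In
the comparison model of Lemma \ref{explore} the pairs $(\check u_f,\check v_f)$ are
therefore i.i.d.\ given the unrevealed formula. If this formula makes the law of
$\check u$ lie in $\cB$, then by Lemma \ref{contract} the inequality
\begin{equation}\label{fresh}
 \Big|\sum_fA_f(\check u)\,\check v_f\,\one\{|\check v_f|\le2\gamma\}\Big|
 \le2\gamma\,\omega(R)
\end{equation}
fails with probability at most $N^{-10}$. Sum over the number of interior variables, over
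$g$, and over the $O(T^2)$ choices of signal and time. We find that w.h.p.\ (\ref{fresh})
holds in all cases in which the law of $\check u$ lies in $\cB$. This event is defined
without reference to the induction, and we assume it once and for all.

The law of $\check u$ does lie in $\cB$. By (\ref{early}), removing $S$ and the interior
variables changes the empirical law of the fields by $o(1)$ in $\mathcal W_2$. The map
(\ref{SP}) is Lipschitz in the fields, so Lemma \ref{short}(c) applies.

Now let $t_0+4\ell\le t_1$ and $t_1+R+1\le\tau+1$. By regularity the inputs of each $f$
lie outside $Z_{2\ell}$. Hence $\check u_f=\bar u_f$, and Lemmas \ref{cavity}(a) and
\ref{echo} give $|v_f^{t_1+1}-\check v_f|\prec\gamma(\eta+1/B)$. In particular the
truncation in (\ref{fresh}) has no effect. The weight $W_\pi$ of the walk from $f$ to $g$
differs from $e^{\kappa R}A_f(\bar u)$ by $\prec\eta$, since all the messages involved in
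either are within $\eta$ of $\bar u$. Therefore
\begin{equation}\label{regular}
 |v_g^{t_1+R+1}|\prec\gamma\big(\omega(R)+d_1^R\eta+d_1^R/B\big).
\end{equation}

For an arbitrary arrow $e$, expand $v_e^{\tau+1}$ backwards, stopping at the first regular
arrow or after $R$ steps. There are $\prec1$ terms. Those with $R$ steps are
$\prec\omega(R)\gamma$, by Lemma \ref{local} and $I(\tau)$. The others are bounded by
(\ref{regular}). The bracket in (\ref{regular}) is at most a fixed negative power of $N$,
so $|v_e^{\tau+1}|\le\gamma$.

\subsection{The bound on columns}

The row bound implies that most columns are small. We use independence to show that only
boundedly many exceptional columns lie just ahead of any one arrow.

Let $g$ be co-regular. Let $S$ consist of the clauses of the arrows at most $R$ steps ahead
of $g$, including $g$ itself. Let $f$ range over the arrows exactly $R$ steps ahead; they
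point to the ends of $S$. Fix a pair of runs and times $t_1<t\le T$. Call an arrow $f'$ of
$\Phi\setminus S$ \emph{heavy} if
\[
 \|\hat G^{t',t}\one_{f'}\|_2>\gamma^{7/8}\quad\text{for some }t_1\le t'\le t-\ell .
\]
Call a variable heavy if it is within distance $2k_2+2$ of a heavy arrow in
$\Phi\setminus S$. These notions depend only on $\Phi\setminus S$.

Suppose that at most $N\gamma^{1/8}$ variables are heavy. In the comparison model, the
probability that $j_0$ of at most $d_1^{2R}$ last clauses have a heavy end is at most
$(2Kd_1^{2R}\gamma^{1/8})^{j_0}$. This is below $N^{-10}$ for a large constant $j_0$. As
before, we may assume once and for all that, whenever at most $N\gamma^{1/8}$ variables
are heavy, at most $Kj_0$ ends are heavy.

Take $t=\tau+1$ and use induction on $t-t_0>5\ell$. Let $t_0+R\le t_1<t_0+2R$. The row and
column bounds are known on all subintervals of $[t_1,t]$, so Lemma \ref{cavity}(b) and
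(\ref{entry}) apply there. The squared norms of the columns of a matrix have the same sum
as those of its rows. Hence the number of heavy arrows is $\prec NB^{14}\gamma^{1/4}$. By
(G) and (\ref{scales}), at most $N\gamma^{1/8}$ variables are heavy.

Let $f$ point to an end that is not heavy, and write
\[
 G^{t_1,t}\one_f=\hat G^{t_1,t}\one_f
 +\sum_{t_1\le t'<t}\hat G^{t'+1,t}\Delta^{t'}G^{t_1,t'}\one_f .
\]
The first term is a combination of $\prec1$ columns at arrows next to $f$, so its norm is
$\prec\gamma^{7/8}$. The far rows of $\Delta$ contribute
$\prec B^9\omega(k_2)\gamma^{3/4}$, by (\ref{CS}) for columns. For a near row $f'$ there
are three cases.
\begin{itemize}
\item Both products have length at least $\ell$. The contribution is
$\prec B^7\gamma^{3/2}$.
\item $\hat G$ has length less than $\ell$. Then (\ref{entry}) applies to $G$, and the
contribution is $\prec B\gamma^{7/4}$.
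\item $G$ has length less than $\ell$. Then $f'$ must lie in the tree ahead of $f$. Being
near, it is at most $2k_2+1$ steps ahead of $f$, so it is not heavy. The contribution is
$\prec\gamma^{7/8}$.
\end{itemize}
There are at most $d_1^{3k_2}$ near rows, so $\|G^{t_1,t}\one_f\|_2\le\gamma^{3/4}/B$. For
the remaining $Kj_0$ arrows $f$ we use the induction hypothesis and the bound
$\prec\omega(R)$ on the weight of the walk from $g$ to $f$. We obtain
\[
 \|G^{t_1-R,t}\one_g\|_2\prec\gamma^{3/4}\big(d_1^R/B+\omega(R)\big).
\]

For an arbitrary arrow $e$, expand $G^{t_0,t}\one_e$ forwards, stopping at the first
co-regular arrow or after $R$ steps. There are $\prec1$ terms. Each is covered by the last
bound or is $\prec\omega(R)\gamma^{3/4}$. Hence $\col(G^{t_0,t})\le\gamma^{3/4}$. This
proves $I(\tau+1)$.

\subsection{End of the proof of Theorem \ref{main}}

We now have $I(T)$. Put $n=\lceil\log^3N\rceil$ and $t_0=T-n$, and use the supremum norm.
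By the row bound, the derivative of $F^n$ at $u^{t_0}$ has norm at most $Ne^{-\kappa n}$.
By Lemma \ref{elem} this derivative is Lipschitz with constant at most $N^{3n}$. So $F^n$
is Lipschitz with constant $e^{-\kappa n/2}$ on the set $\mathcal U$ of nonnegative
vectors within $\exp(-\log^5N)$ of $u^{t_0}$.

By the bound on signals, all $u^t$ and $\tilde u^t$ with $t_0\le t\le T$ lie within
$\frac14e^{-\kappa T/2}$ of $u^{t_0}$. This is far smaller than the radius of $\mathcal U$.
Hence $F^n$ maps $\mathcal U$ into itself and has a unique fixed point $u^*$ there, within
$\frac12e^{-\kappa T/2}$ of the centre. The point $F(u^*)$ is within $Ne^{-\kappa T/2}$ of
$u^{t_0+1}$, so it lies in $\mathcal U$. It is fixed by $F^n$, and therefore
$F(u^*)=u^*$.

The contraction gives spectral radius at most $e^{-\kappa/2}$. It also places $u^t$ and
$\tilde u^t$ within $e^{-\kappa t/2}$ of $u^*$ for $t\ge t_0$. For $L+\ell\le t\le t_0$ the
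same bound follows by summing the differences bounded in $I(T)$. Finally
$\|u^*-\bar u\|_\infty\le\eta$, and Lemma \ref{short}(c) gives the empirical law. The
total failure probability is at most $5\zeta+o(1)$, and $\zeta$ is arbitrary. \qed

\section{A check of the hypothesis: proof of Theorem \ref{seven}}

We use three facts from Achlioptas and Vorobyev \cite{AV1}, valid for the values of $K$ and
$\alpha$ in the theorem.
\begin{enumerate}
\item The recursion started from $s\equiv1/2$ converges weakly to a nontrivial solution
with $s<1$ almost surely \cite[Theorem 2]{AV1}.
\item Put $c_k=\E s^k$ for this solution, and $\varepsilon=1.21K2^{-K}$. The solution lies
in the closed invariant class of \cite[(30) and Lemma 11]{AV1}, which gives
\[
 c_k\le\frac\varepsilon2+(1-\varepsilon)2^{-k},\qquad\sum_{k\ge1}c_k\le\frac74,\qquad
 z:=\E e^{-X}=e^{-\beta c_1^{K-1}}<2^{1-K}.
\]
\item Let $s_X(\rho)$ and $s_Y(\rho)$ be the survey after a message with $1-e^{-u}=\rho$ is
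added to $X$ or to $Y$. Define a matrix $\mathsf K$ by
\[
 \E\big[s_X(\rho)^l+s_Y(\rho)^l-2s^l\big]=\sum_{k\ge1}\sqrt{l/k}\;\mathsf K_{lk}\,\rho^k .
\]
Then $\mathsf K$ is symmetric and $0\le\mathsf K\le I$ \cite[Lemma 7 and its proof]{AV1}.
\end{enumerate}

We check condition (iii) of Proposition \ref{equiv}. Put $\sigma_k=(K-1)\beta c_k^{K-2}$.
For $K\ge7$ we have $\sigma_k\le1.82\,(4c_k)^{K-2}$ and $(K-2)\varepsilon\le0.331$. Also
$4c_1\le2$, $4c_2\le1+\varepsilon$, $4c_3\le0.6$, $4c_4\le0.37$ and $4c_5\le1/4$. Hence
\[
 \sigma_1\le0.455\cdot2^K,\qquad\sigma_2\le2.54,\qquad
 \sum_{k\ge3}\sigma_k\le1.82\Big(0.6^5+0.37^5+\frac7{256}\Big)\le0.21 .
\]
Let $\bar s$ be $s$ with $X$ and $Y$ exchanged, and let
$\varphi=1-s-\bar s=1/(e^X+e^Y-1)$. Put $a=e^{-X}+e^{-Y}$ and $b=e^{-X-Y}$, so that
$b\le a^2/4$ and $b\le a/2$. Then $\varphi=b/(a-b)\le a/4+b/2$ and $\varphi^2\le b$.
Therefore $\E\varphi\le(z+z^2)/2$ and $\E\varphi^2\le z^2$, where $z\le1/64$.

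\medskip\noindent\emph{The susceptibility.} Let $\Pi$ be the product of the surveys of the
$K-2$ third variables of a step. The absolute derivative of the step is
$\Pi(1-s)/(1-\Pi s)$ multiplied by $s$ for an input in $Y$, and by $s+\varphi$ for an input
in $X$. We have
\[
 \frac{1-s}{(1-\Pi s)^2}\le\frac1{1-\Pi},\qquad(1-s)s^2\le\frac4{27},\qquad
 (1-s)(s+\varphi)^2\le\frac4{27}+\varphi ,
\]
and $\varphi$ is largest when the input is zero. Since
$\E[\Pi^2/(1-\Pi)]=\sum_{k\ge2}c_k^{K-2}$,
\[
 \bar\chi_1\le\Big(\frac8{27}+z\Big)\sum_{k\ge2}\sigma_k<0.86 .
\]
Hence $\chi_n\le\bar\chi_1^{\,n}\to0$.

\medskip\noindent\emph{The moments.} We have $\sum_k\phi_k^2\le1$, so the vector
$b(0)=(b_k(0))_k$ has Euclidean norm at most $1$. Differentiating one step of the recursion
and applying Mecke's formula gives $b(n+1)=\sigma\mathsf K\,b(n)$, where
$\sigma=\operatorname{diag}(\sigma_k)$. As $\mathsf K\ge0$, it suffices to show that the
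trace $\sum_k\sigma_k\mathsf K_{kk}$ is less than $1$. With $g=s\bar s\le1/4$,
\[
 s_X(\rho)=s+\frac{(g+\varphi)\rho}{1-\bar s\rho},\qquad
 s_Y(\rho)=s-\frac{(g+s\varphi)\rho}{1-s\rho}.
\]
By the symmetry between $s$ and $\bar s$,
\[
 \mathsf K_{11}=\E\,\varphi(1-s)=\tfrac12\E\,\varphi(1+\varphi)
 \le\tfrac14z+\tfrac34z^2\le0.524\cdot2^{-K}.
\]
The same symmetry gives $\E gs^2\ge\E g^2$, and so
\begin{align*}
 \mathsf K_{22}&=\E\big[2g(g+\varphi)+(g+\varphi)^2-2s^2(g+s\varphi)+(g+s\varphi)^2\big]\\
 &\le\E\big[2g^2+\tfrac32\varphi+2\varphi^2\big]\le0.15 .
\end{align*}
With $\mathsf K_{kk}\le1$ for $k\ge3$, the trace is at most $0.24+0.39+0.21<1$. \qed

\section{Conclusions}

For every $K\ge3$, stability on the random tree implies that survey propagation converges
on a typical instance to an exact, linearly stable solution, the same for any two
admissible starts. Among tree solutions for which the recursion for the law is linearly
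stable, the susceptibility separates two regimes. Theorem \ref{main} holds if
$\chi_n\to0$, and its conclusion fails if $\chi_n$ is unbounded. In this sense the random
tree determines $\alpha_U$, as proposed in \cite{P}.

Some questions remain. For $3\le K\le6$ we have not proved that the nontrivial tree
solution is stable. For $K=3$ this is what Parisi observed numerically between about $3.9$
and $4.36$, and at a given density a single inequality $\cD(n)<1$ would establish it. We
have not treated the marginal case. In the unstable region, Theorem \ref{chaos} describes
the instance only up to time $\epsilon\log N$. Finally, the uniqueness proved here concerns
the limits of admissible starts. The equations have other solutions, such as $u=0$, and we
have not classified them.

\end{document}
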